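\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PMA}{PM$^{2}$A}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }

\begin{document}
\begin{frontmatter}

\title{Sharing Seed Sets among Many Products in Online Social Networks:
A Tight Bound under Linear Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A company that advertises through a social network usually sells many products, and they do not all spread alike. The \emph{Profit Maximization with Multiple Adoptions} (\PMA) problem divides one seeding budget among $q$ products. The usual approach treats each product on its own copy of the network. We ask how much of this work can be shared when a product is described by its virality and by a mixture of $d$ topics, where $d$ is fixed.

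Under the Linear Threshold model on $n$ nodes, we prove that the worst-case number of distinct seed sets needed is $n^{(d-1)/3\pm o(1)}$. That many suffice for the ratio $1-1/e-\eps$, however large the catalog is, and that many are necessary for any constant ratio. For fixed $\eps$, our randomized algorithm takes expected time $\tO\bigl(q+(m+n)\min\{q,n^{(d-1)/3}\}\bigr)$, where $m$ is the number of edges. Under the Independent Cascade model the upper bounds hold with $(d-1)/2$ in place of $(d-1)/3$, and the lower bound is unchanged. Thus products that differ only in virality, cost and profit are handled in nearly linear time in both models. A second topic changes this. Assuming the randomized Strong Exponential Time Hypothesis, any constant ratio under Independent Cascade requires time $(qn)^{1-o(1)}$ on sparse networks, for every polynomial catalog size up to $n^{(d-1)/3}$.
\end{abstract}

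\end{frontmatter}

\section{Introduction}
\label{intro}
In viral marketing a few users receive a product, and others adopt it by following them. The \emph{Influence Maximization} (IM) problem asks for the $k$ initial users that lead to the most adoptions in expectation \cite{Kempe}. Its two standard models are the \emph{Independent Cascade} (IC) model and the \emph{Linear Threshold} (LT) model. For a single product the running time is now well understood. Reverse influence sampling \cite{Borgs,Tang14,Tang15} has recently led to the ratio $1-1/e-\eps$ in nearly linear time for every $k$ \cite{Seddighin,ZhangZ}.

A company, however, has a catalog. Zhang et al.\ \cite{Zhang16} introduced the \emph{Profit Maximization with Multiple Adoptions} (\PMA) problem, in which $q$ products with different costs and profits share one budget. Chen et al.\ \cite{Source} obtained the ratio $1-1/e-\eps$ under the IC model by working on a graph made of $q$ copies of the network. Their running time contains the factor $(m+n)n^{4}q^{8}$, and they left its improvement for future work.

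If all products spread identically, the copies are redundant. The question becomes substantial when each product has its own propagation probabilities. The standard description of such products is the topic-aware model of Barbieri et al.\ \cite{Barbieri}: an edge has one strength for each of $d$ topics, and a product mixes these strengths. A small change of the mixture can change the best seeds completely. Hence we ask: \emph{how many different seed sets does a catalog need, and must the network be processed once for every product?}

\medskip
Our results are listed below. Here $d$ and $\eps$ are fixed, and the network has $n$ nodes and $m$ edges.
\begin{itemize}
\item Under the LT model, the worst-case number of seed sets is $n^{(d-1)/3\pm o(1)}$ (Corollary \ref{cor:tight}). The upper bound holds on all directed networks, for the ratio $1-1/e-\eps$. The lower bound needs no complexity assumption and holds for every constant ratio.
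\item We give a randomized $(1-1/e-\eps)$-approximation algorithm with expected time $\tO\bigl(q+(m+n)\min\{q,n^{\kappa(d-1)}\}\bigr)$, where $\kappa=1/3$ for LT and $\kappa=1/2$ for IC (Theorem \ref{thm:alg}). For $d=1$, which allows every product its own virality, the time is $\tO(m+n+q)$.
\item Under the IC model with $d\ge2$, one copy of the network per product is essentially optimal on sparse networks, for every polynomial catalog size up to $n^{(d-1)/3}$. This assumes the randomized Strong Exponential Time Hypothesis (Theorem \ref{thm:seth}).
\end{itemize}

\noindent
\textbf{Related works.}\ Du et al.\ \cite{Du} study several products, each with its own diffusion network. Precomputing seed sets for selected topic mixtures is the basis of online topic-aware IM. Aslay et al.\ \cite{Aslay} combine the seeds of nearby mixtures heuristically. S.~Chen et al.\ \cite{ChenS} use stored mixtures to prune an online search, and W.~Chen et al.\ \cite{ChenW} obtain guarantees under structural assumptions on the topics. To our knowledge, the number of seed sets needed on a general network had not been determined. The usual Lipschitz bound on the spread \cite{Robust}, used to cover a parameter space as in \cite{Kalimeris}, gives about $(mn/\eps)^{d}$ sets.

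Several of our tools come from earlier work. The single-product routine is that of Z.~Zhang \cite{ZhangZ}, with a value estimate added. For identical products, a nearly linear bound follows easily from it. The square-root sensitivity bound for IC is a standard information argument in the spirit of \cite{Moore,ODonnell}. An exponent $1/3$ also governs the coin problem for layered read-once branching programs \cite{BGZ}. Our cube-root bound has to handle cycles, on which an LT cascade fails, and relative error for rare events. Its proof uses the loop-erasure formula \cite{Lawler}. The last step of the running-time lower bound is the distributed PCP method of Abboud et al.\ \cite{ARW}, with the protocol of Aaronson and Wigderson \cite{AW}.

\noindent
\textbf{Organization.}\ Section \ref{sec:problem} defines the models and the problem. Section \ref{sec:ideas} explains the approach. Section \ref{sec:alg} gives the algorithm, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

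\section{Problem Formulation}
\label{sec:problem}
A social network is a simple digraph $G=(V,E)$ with $|V|=n\ge2$ and $|E|=m$. Arithmetic operations and random draws take unit time. The notation $\tO$ hides factors that depend on $d$ or are polylogarithmic in $n$, $q$ and $1/\eps$.

\subsection{Diffusion Model}
Let $w:E\to[0,1]$ be edge weights. We use the live-edge forms of the two models \cite{Kempe}.

1. In the IC model, each edge $e$ is live independently with probability $w(e)$.

2. In the LT model, the weights entering each node sum to at most $1$. Each node $v$ independently draws a \emph{pointer} $\pi(v)$. It equals $u$ with probability $w(u,v)$, and the null value $\bot$ with the remaining probability. If $\pi(v)\ne\bot$, the edge $(\pi(v),v)$ is live.

The \emph{spread} $\sigma_w(S)$ of a seed set $S$ is the expected number of nodes reachable from $S$ along live edges. It is nondecreasing and submodular in $S$ \cite{Kempe}. It is also nondecreasing in $w$, and $|S|\le\sigma_w(S)\le n$.

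A network with $d$ \emph{topics} has $d$ weight functions $w_1,\dots,w_d$, each valid for the model in use. A product has a \emph{type}
\[
\gamma\in\Gamma=\{\gamma\in\mathbb{R}_{\ge0}^{d}:\|\gamma\|_1\le1\},
\]
and it spreads with the weights $\sum_z\gamma_zw_z$. We call $\|\gamma\|_1$ its \emph{virality} and $\gamma/\|\gamma\|_1$ its \emph{mixture}. Types of virality $1$ give the topic-aware models of \cite{Barbieri}. Write $\sigma_\gamma$ for the spread of type $\gamma$, and put $F_\gamma(k)=\max_{|S|\le k}\sigma_\gamma(S)$. Coupling the random choices of two types gives the crude bound
\begin{equation}\label{eq:crude}
|\sigma_\gamma(S)-\sigma_{\gamma'}(S)|\le nm\,\|\gamma-\gamma'\|_1 .
\end{equation}

\subsection{Problem Definition}
\begin{definition}[\PMA{} with $d$ topics]
The input is a network with $d$ topics, a budget $B$ and $q$ products. Product $i$ has a type $\gamma^{(i)}\in\Gamma$, a cost $c_i>0$ per seed and a profit $p_i>0$ per adoption. The task is to choose $S_1,\dots,S_q\subseteq V$ so as to
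\[
\text{maximize}\quad\sum_{i=1}^{q}p_i\,\sigma_{\gamma^{(i)}}(S_i)
\qquad\text{subject to}\quad\sum_{i=1}^{q}c_i|S_i|\le B .
\]
\end{definition}

The problem of \cite{Source} is the IC case with $d=1$ and all types equal to $1$. A solution is reported as a list of distinct seed sets, together with one index into the list for each product. Throughout the paper,
\[
\kappa=1/3\ \text{ under the LT model},\qquad \kappa=1/2\ \text{ under the IC model}.
\]

\section{Key Ideas for Sharing Seed Sets}
\label{sec:ideas}

\subsection{Reformulation of the Problem}
Once good seed sets and their values are known for every product and every size, dividing the budget is a knapsack problem. The expensive part is to supply the seed sets. This motivates the following notion.

\begin{definition}[Menu]
A \emph{$\beta$-menu} for a size $k$ is a family of sets of at most $k$ nodes such that, for every $\gamma\in\Gamma$, some member $S$ satisfies $\sigma_\gamma(S)\ge\beta F_\gamma(k)$.
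\end{definition}

\subsection{Framework}
The algorithm has three steps.
\begin{itemize}
\item \textbf{Round the mixtures.} A relative change of about $n^{-\kappa}$ in the mixture hardly changes any spread. So about $n^{\kappa(d-1)}$ mixtures represent all others.
\item \textbf{Sweep the virality.} For a fixed mixture, spreads increase with the virality and lie between $1$ and $n$. So polylogarithmically many seed sets serve all viralities.
\item \textbf{Divide the budget.} This step uses stored values and does not access the network.
\end{itemize}

The main difficulty is the cube root in the first step. Whether a node adopts under LT is decided by following pointers. A walk of $\ell$ steps can detect a bias of about $\ell^{-1/2}$, and $\ell$ can be as large as $n$. However, the nodes visited with probability at most $\theta$ account for at most $\theta n$ steps on average, so they contribute about $\sqrt{\theta n}$ to the sensitivity. At a frequently visited node, the walks produced by two different pointers tend to merge again, and then the choice is forgotten. We show that all such nodes together contribute about $1/\theta$. The two terms balance at $\theta=n^{-1/3}$.

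\section{Algorithm and Its Analysis}
\label{sec:alg}

\subsection{Sensitivity of the Spread}
Consider the LT model, and fix a seed set $S$ and a node $t\notin S$. Put $P(v,u)=\Pr[\pi(v)=u]$. A \emph{walk} is a sequence $W=(v_0,\dots,v_r)$ in which only the last term may belong to $S\cup\{\bot\}$. Its \emph{weight} is $P(W)=\prod_{i<r}P(v_i,v_{i+1})$. A \emph{path} is a walk with distinct terms. The \emph{trace} is the random walk obtained by following pointers from $t$ until $S$, $\bot$ or a repeated node is reached. It \emph{succeeds} if it ends in $S$, which is the event that $t$ adopts.

Let $Z$ be the probability of success, that is, the total weight of the paths from $t$ to $S$. Let $Z_2$ be the total weight of the walks from $t$ to $S$ that are concatenations of two paths, each walk being counted once. Such a walk may meet itself, but allowing this costs only a logarithmic factor.

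\begin{lemma}\label{lem:two}
If $Z>0$, then $Z_2\le Z\,(1+\ln(1/Z))$.
\end{lemma}

For $v\notin S$, let $\mu(v)$ be the total weight of the paths from $t$ to $v$, and let $z(v)$ be the total weight of the paths from $v$ to $S$. Let $\Pi(v)$ be the probability that the trace succeeds, but fails after $\pi(v)$ is redrawn independently. The next lemma limits the effect of frequently visited nodes.

\begin{lemma}\label{lem:switch}
Every nonempty set $U\subseteq V\setminus S$ satisfies
\[
\Bigl(\min_{v\in U}z(v)\Bigr)\sum_{v\in U}\mu(v)\,\Pi(v)\le Z_2^{2}.
\]
\end{lemma}

Call two weight functions \emph{$\delta$-close} if the probabilities that they give to each outcome of each random choice differ by a factor of at most $e^{\delta}$. Under IC, the outcomes are that an edge is live and that it is not. Under LT, they are the values of a pointer, including $\bot$.

\begin{theorem}\label{thm:sens}
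There is an absolute constant $C$ with the following property. If $w$ and $w'$ are $\delta$-close and $0<\delta\le1$, then every nonempty seed set $S$ satisfies
\[
|\ln\sigma_w(S)-\ln\sigma_{w'}(S)|\le C\,\delta\,n^{\kappa}(\ln n)^{4/3}.
\]
\end{theorem}

\subsection{Rounding the Types}
\label{sec:round}
We may assume that $C\ge2$ and that $\eps$ is below a small constant. Set
\[
Q=\lceil dn(m+n)/\eps\rceil,\qquad \delta=\frac{\eps}{Cn^{\kappa}(\ln n)^{4/3}} .
\]
Write a type as $\gamma=\lambda u$, with virality $\lambda$ and mixture $u$. If $\lambda=0$, take any mixture. First put $u'_z=(1-d/Q)u_z+1/Q$. Then round each ratio $u'_z/u'_d$ down to an integer power of $e^{\delta}$, and let $\bar u$ be the mixture with these ratios. The \emph{rounded type} is $\bar\gamma=(\lfloor\lambda Q\rfloor/Q)\,\bar u$.

\begin{lemma}\label{lem:round}
There are $\tO\bigl((n^{\kappa}/\eps)^{d-1}\bigr)$ possible mixtures $\bar u$. Moreover, $\sigma_{\bar\gamma}(S)=(1\pm O(\eps))\,\sigma_\gamma(S)$ for all $\gamma\in\Gamma$ and $S\subseteq V$.
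\end{lemma}

\subsection{Sweeping the Virality}
A pair $(S,y)$ with $|S|\le k$ is \emph{certified} for $(\gamma,k)$ if
\[
(1-1/e-\eps)F_\gamma(k)\le y\le\sigma_\gamma(S).
\]
The following routine is adapted from \cite{ZhangZ} and is described in \ref{app:single}.

\begin{lemma}\label{lem:solve}
In both models there is an algorithm $\mathrm{Solve}(\gamma,k)$ that returns a set $S$ with $|S|\le k$ and a number $y\in[1,n]$. For any given $0<\phi\le1/2$, the pair is certified with probability at least $1-\phi$, and the expected time is $\tO((m+n)\eps^{-3}\ln(1/\phi))$.
\end{lemma}

Algorithm \ref{alg:sweep} bisects the range of viralities. The values returned by Solve need not increase with the virality, because they are only approximations. Lines 2, 6 and 7 restore monotonicity without losing the guarantee.

\begin{algorithm}[ht]
\caption{Sweep}\label{alg:sweep}
\textbf{Input:} A mixture $\bar u$ and a size $k$.\\
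\textbf{Output:} Stored pairs $(S_j,y_j)$ for some indices $j\in\{0,\dots,Q\}$.
\begin{algorithmic}[1]
\State $(S_0,y_0)\gets\mathrm{Solve}(0,k)$; \ $(S_Q,y_Q)\gets\mathrm{Solve}(\bar u,k)$;
\State \textbf{if} $y_Q<y_0$ \textbf{then} $(S_Q,y_Q)\gets(S_0,y_0)$;
\While{consecutive stored indices $a<b$ have $b-a\ge2$ and $y_b>(1+\eps)y_a$}
\State $j\gets\lfloor(a+b)/2\rfloor$;
\State $(S_j,y_j)\gets\mathrm{Solve}((j/Q)\bar u,k)$;
\State \textbf{if} $y_j<y_a$ \textbf{then} $(S_j,y_j)\gets(S_a,y_a)$;
\State $y_j\gets\min\{y_j,y_b\}$;
\EndWhile
\end{algorithmic}
\end{algorithm}

To \emph{look up} the type $(j/Q)\bar u$, take the stored pair with the largest index not exceeding $j$.

\begin{lemma}\label{lem:sweep}
Algorithm \ref{alg:sweep} calls $\mathrm{Solve}$ $O(\eps^{-1}\ln n\ln Q)$ times. If all calls return certified pairs, then for every type $\bar\gamma=(j/Q)\bar u$ the lookup gives a pair $(S,y)$ with $(1-1/e-2\eps)F_{\bar\gamma}(k)\le y\le\sigma_{\bar\gamma}(S)$.
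\end{lemma}

\subsection{Putting It All Together}
Let $K=\{\lceil(1+\eps)^j\rceil:j=0,1,\dots\}\cap[1,n]$. Algorithm \ref{alg:main} is run with $\eps$ divided by a sufficiently large constant.

\begin{algorithm}[ht]
\caption{Shared Seed Selection}\label{alg:main}
\textbf{Input:} An instance of \PMA{} with $d$ topics.\\
\textbf{Output:} A seed set for each product, of total cost at most $B$.
\begin{algorithmic}[1]
\State Round all types as in Section \ref{sec:round};
\State Run $\mathrm{Sweep}(\bar u,k)$ for every rounded mixture $\bar u$ that occurs and every $k\in K$;
\State For every product $i$ and every $k\in K$, look up a pair $(S_{ik},y_{ik})$;
\State Give product $i$ the empty option, and options of cost $c_ik$ and value $p_iy_{ik}$ for $k\in K$;
\State Choose one option per product, with cost at most $B$ and value within $1-O(\eps)$ of the best;
\State \Return the seed sets of the chosen options.
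\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $d\ge1$, let $0<\eps<1/2$, and put $D=(n^{\kappa}/\eps)^{d-1}$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/n$, Algorithm \ref{alg:main} returns a $(1-1/e-\eps)$-approximate solution. It uses $\tO(D\eps^{-2})$ distinct seed sets, and its expected time is
\[
\tO\bigl(q\,\eps^{-2}+(m+n)\,\eps^{-5}\min\{q,D\}\bigr).
\]
\item[(b)] In expected time $\tO((m+n)D\eps^{-5})$ one can compute $\tO(D\eps^{-2})$ seed sets that, with probability at least $1-1/n$, include a $(1-1/e-\eps)$-menu for every size $k$. The index of the set that serves a given pair $(\gamma,k)$ is found in time $\tO(1)$.
\end{enumerate}
\end{theorem}

These bounds do not depend on the budget, the costs or the profits. For $d=1$ the time in (a) is $\tO(q\eps^{-2}+(m+n)\eps^{-5})$.

\section{Lower Bounds}
\label{sec:lower}
Both lower bounds use networks that decode the type of the product spreading in them. All types in this section have virality $1$.

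\subsection{Networks That Read a Type}
Fix $d\ge2$. For a large integer $h$, put $b=2^{h+1}$ and $J=h+1$. Cut a string $\alpha\in\{0,1\}^{(d-1)h^2}$ into \emph{blocks} $\alpha_{z,j}$ of $h$ bits, for $1\le z<d$ and $2\le j\le J$, and read each block as an integer. Define a type $\gamma(\alpha)$ by
\begin{equation}\label{eq:type}
\gamma_z(\alpha)=\sum_{j=2}^{J}\Bigl(\frac b4+\alpha_{z,j}\Bigr)b^{-j}+\frac{b^{-J}}2\quad(z<d),
\qquad \gamma_d(\alpha)=1-\sum_{z<d}\gamma_z(\alpha).
\end{equation}
A \emph{program} is an acyclic deterministic branching program in which each non-final state reads one block of $\alpha$. Blocks may be read repeatedly.

\begin{lemma}\label{lem:read}
Let $h$ be large. In each of the two models, a program with $s$ states can be turned into an acyclic network with at most $s\cdot2^{3h^2+O(h\log h)}$ nodes and edges, within the same time bound. The network has an \emph{entry} node, and one \emph{output} node without incoming edges for each final state. For every $\alpha$, the following holds under the type $\gamma(\alpha)$ with probability at least $1-se^{-h^4}$: exactly one output node has a live path to the entry, namely the one computed on $\alpha$.
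\end{lemma}

Under LT the construction is a counter modulo an integer. This does not carry over to IC, where independent edges cannot choose exactly one of two successors. We use a monotone counter instead. To keep its range small, we repeatedly subtract the drift caused by the coarser digits of $\gamma_z$, and we read these digits recursively.

\subsection{The Number of Seed Sets}
\begin{theorem}\label{thm:menu}
Fix $d\ge2$ and $0<\beta\le1$. In each of the two models, for infinitely many $n$, there is an acyclic network with $d$ topics, $n$ nodes and $O(n)$ edges that has the following properties.
\begin{enumerate}
\item[(a)] For some size $k$, every $\beta$-menu has at least $n^{(d-1)/3-o(1)}$ members.
\item[(b)] For some \PMA{} instance on it with unit costs and profits, every $\beta$-approximate solution uses at least $n^{(d-1)/3-o(1)}$ distinct seed sets.
\end{enumerate}
\end{theorem}

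Theorems \ref{thm:alg} and \ref{thm:menu} together give the tight bound.

\begin{corollary}\label{cor:tight}
Fix $d\ge1$ and $0<\beta<1-1/e$. Under the LT model, the least exponent $a$ such that every network with $n$ nodes and $d$ topics has, for every size $k$, a $\beta$-menu with at most $n^{a+o(1)}$ members is $a=(d-1)/3$. The same exponent holds for the number of distinct seed sets needed in a $\beta$-approximate solution of \PMA.
\end{corollary}

\subsection{The Running Time}
The randomized Strong Exponential Time Hypothesis (SETH) states that, for every $\eta>0$, there is a clause width for which no bounded-error algorithm decides satisfiability of CNF formulas with $\ell$ variables in time $O(2^{(1-\eta)\ell})$.

\begin{theorem}\label{thm:seth}
Assume randomized SETH. Fix $d\ge2$, $0<\beta\le1$, $\eta>0$ and $0<\nu\le(d-1)/3$. Consider acyclic IC networks with $d$ topics and $m=O(n)$.
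\begin{enumerate}
\item[(a)] No bounded-error algorithm finds a $\beta$-approximate solution of \PMA{} in time $O((qn)^{1-\eta})$ on instances with $q=n^{\nu-o(1)}$. This holds even if $B$ and all costs and profits equal $1$.
\item[(b)] No data structure with preprocessing time $O(n^{1+(d-1)/3-\eta})$ returns, with bounded error, a $\beta$-approximate single seed for a given type in time $O(n^{1-\eta})$.
\end{enumerate}
\end{theorem}

For fixed $\eps$, part (a) matches Theorem \ref{thm:alg}(a) in this range of $q$.

\section{Conclusion}
\label{sec:concl}
We studied how much work different products can share in one social network, for a fixed number of topics. Differences in cost, profit and virality add only polylogarithmic factors at fixed accuracy. Under the LT model, each further topic multiplies the worst-case number of seed sets by $n^{1/3\pm o(1)}$. Under the IC model and SETH, two topics already force essentially linear work per product on sparse networks, for catalogs of up to about $n^{1/3}$ products.

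Two questions remain open. Under IC we only place the exponent per topic between $1/3$ and $1/2$. Closing this gap appears related to the classical question of how sharp the reliability curve of a network can be \cite{Moore}. Under LT our lower bound counts seed sets, and we have not shown that the running time of Theorem \ref{thm:alg} is optimal for $d\ge2$.

\appendix
\section{Proofs of the Results}

\proofof{Lemma \ref{lem:two}}
Let $X$ be a path from $t$ to $S$, and let $x\notin S$ be a node of $X$. A \emph{loop at $x$} is a walk of positive length from $x$ to $x$ that does not visit $x$ in between and avoids the nodes preceding $x$ on $X$. Let $r_X(x)$ be the total weight of these loops, and put $r(X)=\sum_x r_X(x)$.

Consider a walk $HA$ from $t$ to $S$ that is not a path, where $H$ and $A$ are paths. Let $x$ be the first node of $H$ that lies on $A$. Following $H$ up to $x$, and $A$ from $x$ on, gives a path $X$. The omitted part is a loop at $x$: it avoids the nodes before $x$ because $H$ is a path and by the choice of $x$. The path, the node $x$ and the loop determine the walk. Hence
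\[
Z_2\le\sum_XP(X)\,(1+r(X)).
\]

Now insert an arbitrary finite sequence of loops at each node of a path $X$. The resulting walk determines $X$ and the loops. Indeed, the loops at $t$ end at the last visit to $t$, the next term is the second node of $X$, and so on. Distinct walks from $t$ to $S$ are disjoint events for the Markov chain with transition probabilities $P$. Therefore
\[
1\ge\sum_XP(X)\prod_x\sum_{j\ge0}r_X(x)^j\ge\sum_XP(X)\,e^{r(X)} .
\]
Jensen's inequality for the distribution $P(X)/Z$ gives $\sum_XP(X)r(X)\le Z\ln(1/Z)$. \qed

\proofof{Lemma \ref{lem:switch}}
Let $R$ be the probability that the trace visits $U$. It equals the total weight of the paths from $t$ that meet $U$ only in their last node. Append to each such path any path from its last node to $S$. The resulting walks are distinct, since the junction is the first visit to $U$. Thus
\begin{equation}\label{eq:first}
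R\cdot\min_{v\in U}z(v)\le Z_2 .
\end{equation}

Suppose that the event defining $\Pi(v)$ occurs. The original trace passes through $v$. Let $A$ be its part from $v$ to $S$, and let $Y$ be the failed trace after $\pi(v)$ is redrawn. Then $Y$ visits $v$. It visits no other node of $A$, since from such a node the pointers still lead to $S$. So $Y$ and $A$ use different draws at $v$, and otherwise they use the pointers of disjoint sets of nodes. This gives
\[
\Pi(v)\le\sum_{Y\ni v}P(Y)\sum_{A:\,A\cap Y=\{v\}}P(A),
\]
where $Y$ ranges over the possible failed traces and $A$ over the paths from $v$ to $S$.

Multiply by $\mu(v)=\sum_HP(H)$, where $H$ ranges over all paths from $t$ to $v$, and sum over $v\in U$. For a fixed $Y$, the map $(v,H,A)\mapsto HA$ is injective, because the junction is the last visit of $HA$ to $Y$. Its image consists of walks counted in $Z_2$. Hence
\[
\sum_{v\in U}\mu(v)\Pi(v)\le\sum_{Y:\,Y\cap U\ne\emptyset}P(Y)\,Z_2\le R\,Z_2 .
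\]
Together with (\ref{eq:first}), this proves the lemma. \qed

\proofof{Theorem \ref{thm:sens}}
Use the weights $(1-s)w+sw'$ for $0\le s\le1$. Every nonzero outcome probability is affine in $s$, and its logarithmic derivative has absolute value at most $e^\delta-1\le2\delta$. Write this derivative as $2\delta\xi$. In this way each random choice has a \emph{score} $\xi$, which depends on its outcome and satisfies $|\xi|\le1$ and $\E\xi=0$.

Fix $s$ and a node $t\notin S$. Let $f$ indicate that $t$ adopts, and let $Z=\E f$. By the product rule, $dZ/ds=2\delta I$, where $I=\E[f\sum\xi]$ and the sum is over all random choices. We claim that
\begin{equation}\label{eq:claim}
|I|\le O\bigl(n^{\kappa}(\ln n)^{4/3}\bigr)\,Z+n^{-2}.
\end{equation}
Summing over $t$ and using $\sigma(S)\ge1$ then bounds $|d\ln\sigma(S)/ds|$, and integration proves the theorem.

There are at most $n^2$ random choices, so (\ref{eq:claim}) is immediate if $Z<n^{-4}$. Assume $Z\ge n^{-4}$, and let $\hE$ denote expectation conditioned on $f=1$. By Jensen's inequality, every random variable $\Psi$ satisfies
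\begin{equation}\label{eq:jensen}
\E e^{\Psi}\le1\quad\Longrightarrow\quad\hE\Psi\le\ln(1/Z)\le4\ln n .
\end{equation}

\emph{The LT model.} Let $\xi_v$ be the score of $\pi(v)$ and $I_v=\E[f\xi_v]$, so that $I=\sum_{v\notin S}I_v$. Put $\theta=n^{-1/3}(\ln n)^{5/3}$. Call $v\notin S$ \emph{light} if, conditioned on success, the trace visits $v$ with probability at most $\theta$. Otherwise call it \emph{heavy}.

Let $L$ be the number of light nodes on the trace, and let $\Xi$ be the sum of their scores. The event that $v$ is not visited does not depend on $\pi(v)$, and on this event neither does $f$. Hence $\sum_{v\text{ light}}I_v=Z\,\hE\Xi$. Reveal the pointers along the trace one at a time. Hoeffding's lemma gives $\E\exp(\lambda\Xi-\lambda^2L/2)\le1$ for every real $\lambda$. Since $\hE L\le\theta n$, applying (\ref{eq:jensen}) and optimizing over $\lambda$ yields
\[
\Bigl|\sum_{v\text{ light}}I_v\Bigr|\le Z\sqrt{8\theta n\ln n}=O\bigl(n^{1/3}(\ln n)^{4/3}\bigr)Z .
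\]

For a heavy node $v$, let $\tilde f$ be the value of $f$ after $\pi(v)$ is redrawn. It is independent of $\xi_v$, so
\[
|I_v|=|\E[(f-\tilde f)\xi_v]|\le\Pr[f\ne\tilde f]=2\Pi(v).
\]
The successful paths through $v$ have total weight at most $\mu(v)z(v)$. Thus $\mu(v)z(v)>\theta Z$, and $z(v)>\theta Z$ because $\mu(v)\le1$. So the heavy nodes fall into $O(\ln n)$ classes
\[
U_j=\{v\text{ heavy}:2^{-j}<z(v)\le2^{1-j}\}.
\]
On $U_j$ we have $\mu(v)>2^{j-1}\theta Z$. Lemmas \ref{lem:switch} and \ref{lem:two} now give
\[
\sum_{v\in U_j}\Pi(v)\le\frac{2Z_2^2}{\theta Z}=O\Bigl(\frac{Z\ln^2n}{\theta}\Bigr).
\]
The heavy nodes therefore contribute $O(Z\ln^3n/\theta)=O(n^{1/3}(\ln n)^{4/3})Z$. This proves (\ref{eq:claim}).

\emph{The IC model.} Search backwards from $t$ in a fixed order, and test an edge only if its tail has not yet been discovered. The tests determine $f$, and at most $n$ of them find a live edge. Let $\Xi$ be the sum of the scores of the tested edges, and let $L$ be the sum of their probabilities. As above, $I=Z\,\hE\Xi$.

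Consider an edge of probability $p$. Its score has mean zero and is bounded by $1$, so $\E\xi^2\le\E|\xi|\le2p$. Thus $\E e^{\lambda\xi}\le e^{2\lambda^2p}$ for $|\lambda|\le1$. The indicator $\chi$ that the edge is live satisfies $\E e^{-\chi}\le e^{-p/2}$. Multiplying along the search gives
\[
\E\exp(\lambda\Xi-2\lambda^2L)\le1,\qquad \E\exp(L/2-n)\le1 .
\]
By (\ref{eq:jensen}), $\hE L=O(n)$ and $\lambda\,\hE\Xi\le4\ln n+O(\lambda^2n)$. Taking $\lambda=\pm\sqrt{(\ln n)/n}$ gives $|I|=O(\sqrt{n\ln n})\,Z$. \qed

\proofof{Lemma \ref{lem:round}}
Each of the $d-1$ ratios lies in $[1/Q,Q]$, so it has $O(\delta^{-1}\ln Q)$ rounded values. This gives the count.

Put $\bar\lambda=\lfloor\lambda Q\rfloor/Q$. We have $\|\gamma-\bar\lambda u'\|_1\le3d/Q$. By (\ref{eq:crude}), passing from $\gamma$ to $\bar\lambda u'$ changes the spread of a nonempty set $S$ by at most $3\eps\le3\eps\sigma_\gamma(S)$. Next, $e^{-\delta}\le\bar u_z/u'_z\le e^{\delta}$ for all $z$. Under the type $\bar\lambda u'$, every outcome probability is a fixed nonnegative combination of $1-\bar\lambda,\bar\lambda u'_1,\dots,\bar\lambda u'_d$. Hence the weights of $\bar\lambda u'$ and $\bar\lambda\bar u$ are $\delta$-close. By Theorem \ref{thm:sens}, their spreads differ by a factor of at most $e^{\eps}$. \qed

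\proofof{Lemma \ref{lem:sweep}}
The stored values lie in $[1,n]$ and are nondecreasing in the index. The intervals split at one depth of the bisection have disjoint interiors, and the value grows by a factor above $1+\eps$ across each. So there are at most $\log_{1+\eps}n$ of them. The depth is $O(\ln Q)$, which gives the number of calls.

Both $\sigma_\gamma(S)$ and $F_\gamma(k)$ are nondecreasing in the virality. When line 2 or 6 copies a pair from a smaller index, $y$ increases and remains at most the spread of the copied set. When line 7 lowers $y_j$ to $y_b$, it remains at least $(1-1/e-\eps)F_{(b/Q)\bar u}(k)$. So every stored pair is certified.

If $j$ is not stored, it lies between consecutive stored indices $a<b$ with $y_b\le(1+\eps)y_a$. Then
\[
\sigma_{\bar\gamma}(S_a)\ge y_a\ge\frac{y_b}{1+\eps}\ge(1-1/e-2\eps)F_{\bar\gamma}(k),
\]
as required. \qed

\proofof{Theorem \ref{thm:alg}}
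Since $|K|=\tO(1/\eps)$, Lemmas \ref{lem:round} and \ref{lem:sweep} bound the number of calls to Solve by $\tO(\min\{q,D\}\eps^{-2})$. This also bounds the number of seed sets. Choose $\phi$ so that all calls succeed with probability at least $1-1/n$. Lemma \ref{lem:solve} gives the time for line 2. Lines 1, 3 and 4 take time $\tO(q/\eps)$.

Line 5 is a multiple-choice knapsack problem, which we solve by the standard merging scheme (see \cite{Chan}). Discard the options that cost more than $B$. Then discard the nonempty options worth less than $\eps/q$ times the largest remaining value. Merge the $q$ lists along a balanced binary tree. After each merge, keep the empty plan and the cheapest plan in each value interval of ratio $1+\eps/\lceil\log_22q\rceil$. Every list has $\tO(1/\eps)$ entries. So the time is $\tO(q/\eps^2)$, and the loss is a factor $1-O(\eps)$.

For every $1\le k\le n$ there is $k'\in K$ with $k/(1+\eps)\le k'\le k$. Submodularity gives $F_\gamma(k')\ge(k'/k)F_\gamma(k)$. By Lemmas \ref{lem:round} and \ref{lem:sweep}, the pair $(S,y)$ looked up for $(\bar\gamma,k')$ satisfies
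\begin{equation}\label{eq:lookup}
y\ge(1-1/e-O(\eps))F_\gamma(k),\qquad\sigma_\gamma(S)\ge(1-O(\eps))\,y .
\end{equation}
Apply the first inequality to the nonempty sets of an optimal solution. It shows that some feasible choice of options has value at least $1-1/e-O(\eps)$ times the optimal profit. The second inequality holds for every option, so the true profit of the output is at least $1-O(\eps)$ times its value. Rescaling $\eps$ proves (a).

For (b), run the sweeps for all possible rounded mixtures and use (\ref{eq:lookup}). A query consists of a rounding and binary searches. \qed

\proofof{Lemma \ref{lem:read}}
We describe the network by \emph{arcs}, which are its edges reversed. The goal is then that exactly the correct output is reachable from the entry along live arcs. Every arc has probability $1$, $\gamma_z$ or $1-\gamma_z$. Since $\|\gamma\|_1=1$, these are obtained by giving the edge weight $1$ in all topics, in topic $z$ only, or in all topics except $z$. An arc of probability $1$ is called \emph{sure}.

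Call $x\in(0,1)$ \emph{regular} if the fractional part of $b^ix$ lies in $[1/4,3/4]$ for $1\le i\le J$. Its $i$th digit is $a_i=\lfloor b^ix\rfloor\bmod b$. If $x$ is regular, so is $1-x$, and its digits are $b-1-a_i$. By (\ref{eq:type}), $x=\gamma_z(\alpha)$ is regular for $z<d$, and $a_j=b/4+\alpha_{z,j}$ for $2\le j\le J$.

A \emph{reader} for digit $i$ is an acyclic gadget with one entry and $b$ exits. It is \emph{correct} in a realization if exit $a_i$, and no other exit, is reachable from its entry. We build readers of size at most $2^{3h^2+O(h\log h)}$ that, for every regular $x$, are correct with probability at least $1-e^{-h^4}$. The lemma follows by replacing each non-final state with its own reader, and joining the exits to the successor states by sure arcs.

For digit $i$, put $T=64J^4b^{2i}$ and $U=Tb^{-i}$. Let $N_t$ be the number of successes in the first $t$ of $T$ independent trials of probability $x$. Hoeffding's maximal inequality gives
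\begin{equation}\label{eq:hoeff}
\Pr\Bigl[\max_{t\le T}|N_t-tx|\ge U/8\Bigr]\le2e^{-2J^4}.
\end{equation}

\emph{The LT reader.} Take nodes $(t,y)$ for $0\le t\le T$ and $y\in\mathbb{Z}_{bU}$, with entry $(0,0)$. For $t<T$, node $(t,y)$ points to $(t+1,y+1)$ with probability $x$, and to $(t+1,y)$ with probability $1-x$. Node $(T,y)$ points surely to exit $\lfloor y/U\rfloor$. These weights are valid in every topic. Outside the event in (\ref{eq:hoeff}), $N_T/U$ is within $1/8$ of $b^ix$, so the reader is correct. Its size is $O(TbU)=O(J^8b^{3i+1})$.

\emph{The IC reader.} We use induction on $i$. We first build a gadget with two terminals that tests whether $a_i\ge a$, for a given $a\in\{0,\dots,b-1\}$.

Put $M=Jb^2U$. A \emph{column} has nodes $-M,\dots,M$ and sure arcs $y\to y-1$. Its reached nodes form an initial segment, whose largest element we call the \emph{front}. The gadget is a sequence of columns and is entered at node $0$ of the first one. Consecutive columns are joined in one of two ways, and arcs that would leave the range are omitted.
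\begin{itemize}
\item A \emph{trial} has sure arcs $y\to y$ and arcs $y\to y+1$ of probability $x$. It raises the front by $1$ with probability $x$, independently of the past.
\item A \emph{correction for digit $j<i$} uses the numbers $R_j=b^{i-1-j}$ and $g_j=U/(8JR_j)$, both integers. Every node $y$ divisible by $g_j$ has a sure arc to its own reader for digit $j$. Exit $a'$ of that reader has a sure arc to node $y-a'bU$ of the next column. If these readers are correct, the front is rounded down to a multiple of $g_j$ and then lowered by $a_jbU$.
\end{itemize}
The gadget has $T$ trials. For each $j<i$, a correction for digit $j$ follows every $(T/R_j)$th trial, so there are $R_j$ such corrections. The second terminal is node $aU$ of the last column.

Suppose that all inner readers are correct and that the event in (\ref{eq:hoeff}) does not occur. Digit $j$ contributes $a_jb^{-j}T/R_j=a_jbU$ to the mean of $T/R_j$ trials, and this is exactly what one correction subtracts. So at any time the uncorrected contribution of digit $j$ lies in $[0,b^2U]$. The remainder $x-\sum_{j<i}a_jb^{-j}$ contributes between $0$ and $bU$. The rounding loses at most $\sum_{j<i}R_jg_j<U/8$ in total, and the random deviation is below $U/8$. By induction over the columns, the front stays in $(-U/4,M)$, so the omitted arcs play no role.

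At the end, the digits $j<i$ have been subtracted completely. The final front is therefore at distance less than $U/4$ from $U(a_i+\varphi)$, where $\varphi\in[1/4,3/4]$ is the fractional part of $b^ix$. So it lies strictly between $a_iU$ and $(a_i+1)U$. The second terminal is reached if and only if $a_i\ge a$.

The same construction for $1-x$ tests whether $a_i\le a$. Its inner readers are those for $x$ with the exits renumbered. The two tests in series decide whether $a_i=a$. The reader for digit $i$ joins its entry to exit $a$ by such a pair, for every $a$.

Let $s_i$ be the size of this reader. Each of its $2b$ tests has $O(TM)=O(J^9b^{3i+2})$ nodes and arcs in its columns and trials. Each test also has $R_j\cdot O(M/g_j)=O(J^2b^{2(i-j)})$ readers for digit $j$. Since $2(i-j)+1\le3(i-j)$,
\[
s_i\le O(J^9b^{3i+3})+O(J^2)\sum_{j<i}b^{3(i-j)}s_j .
\]
Hence $s_i/b^{3i}\le O(J^9b^3)\cdot(1+O(J^2))^i=2^{O(h\log h)}$. As $b^{3J}=2^{3h^2+O(h)}$, the size bound follows. A union bound over the tests at all levels of the recursion bounds the error probability by $2s_ie^{-2J^4}\le e^{-h^4}$. \qed

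\proofof{Theorem \ref{thm:menu}}
Let $k=h^3$, and take the first $k$ primes. For large $h$ they are at most $h^4$. For each such prime $p$, a program with $h^{O(1)}$ states computes $\alpha\bmod p$, where $\alpha$ is read as a binary integer. Take $h$ copies of its network from Lemma \ref{lem:read}, and identify their corresponding outputs. This gives nodes $(p,r)$ for $0\le r<p$.

Let $W$ be the total number of nodes and edges built so far. Give each of the $kh$ entries $W$ new \emph{leaves}, with a sure edge from the entry to each leaf. Then $khW\le n\le(kh+1)W$ and $m=O(n)$. Also $n\le2^{3h^2+O(h\log h)}$, so the number of strings is
\[
q=2^{(d-1)h^2}\ge n^{(d-1)/3-o(1)} .
\]

Let $C_\alpha$ consist of the $k$ nodes $(p,\alpha\bmod p)$. Under $\gamma(\alpha)$, all copies behave correctly with probability at least $1-1/n$. In that case an output outside $C_\alpha$ activates no leaf. A seed that is not an output activates at most $W$ leaves. Hence
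\[
\sigma_{\gamma(\alpha)}(C_\alpha)\ge khW-1=(1-o(1))n,\qquad
\sigma_{\gamma(\alpha)}(S)\le hW|S\cap C_\alpha|+W|S|+W+1 .
\]

We claim that, for any constants $c,\beta'>0$, a set $S$ with $|S|\le ck$ has spread at least $\beta'n$ for only $O(1)$ strings. For each such string, the second inequality gives $|S\cap C_\alpha|\ge\beta'k/2$ when $h$ is large. For $\alpha\ne\alpha'$, the integer $|\alpha-\alpha'|$ has at most $(d-1)h^2$ prime divisors, so $|C_\alpha\cap C_{\alpha'}|=o(k)$. If there were $\lceil4c/\beta'\rceil$ such strings, inclusion--exclusion would give $|S|\ge2ck-o(k)$. This contradiction proves the claim.

Part (a) follows with $c=1$ and $\beta'=\beta/2$. For (b), take one product for each string, and let $B=qk$. The optimal profit is $(1-o(1))qn$. In a $\beta$-approximate solution, at least $\beta q/2$ products have spread at least $\beta n/4$. At most $\beta q/4$ products receive more than $4k/\beta$ seeds. So the claim applies to the sets of at least $\beta q/4$ products, and $\Omega(q)$ of these sets are distinct. \qed

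\proofof{Theorem \ref{thm:seth}}
Take a formula of constant clause width with $\ell$ variables. For any $\eta'>0$, the sparsification lemma \cite{IPZ} reduces it to $2^{\eta'\ell}$ formulas of the same width with $O(\ell)$ clauses each, in time $2^{\eta'\ell}\ell^{O(1)}$. So it suffices to treat a formula with $O(\ell)$ clauses, with a saving in the exponent that does not depend on the width or on the hidden constant.

Let $h$ be the least integer with $(d-1)h^2(1+1/\nu)\ge\ell$, and put $\ell'=\lceil(d-1)h^2/\nu\rceil\ge3h^2$. After adding $O(h)$ unused variables, write an assignment as $(\alpha,\alpha')$, with $(d-1)h^2$ bits in $\alpha$ and $\ell'$ bits in $\alpha'$. Arrange the clauses in an $r\times r$ array with $r=\Theta(h)$, repeating clauses if necessary. Choose a prime $p\in[r^2,2r^2]$.

We use the encoding of \cite{AW,ARW}. For $1\le j\le r$, let $X_j^\alpha$ be the polynomial over $\mathbb{F}_p$ of degree below $r$ whose value at $i\in\{1,\dots,r\}$ is $0$ if $\alpha$ satisfies clause $(i,j)$, and $1$ otherwise. Define $Y_j^{\alpha'}$ in the same way, and put
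\[
\Phi_{\alpha,\alpha'}=\sum_{j=1}^{r}X_j^\alpha Y_j^{\alpha'} .
\]
Its value at $i$ counts the violated clauses in row $i$. Since $p>r$, the assignment is satisfying if and only if $\Phi_{\alpha,\alpha'}$ vanishes on $\{1,\dots,r\}$.

For each $s\in\mathbb{F}_p$, the vector $(X_j^\alpha(s))_{j\le r}$ is a linear function of the clause indicators. A program can compute it by going through the clauses and keeping a partial sum. It needs $O(r^2p^r)=2^{O(h\log h)}$ states. Build its IC network by Lemma \ref{lem:read}, with outputs $(s,x)$ for $x\in\mathbb{F}_p^r$.

Add a \emph{candidate} node $(\alpha',\Phi)$ for every $\alpha'$ and every polynomial $\Phi$ of degree at most $2r-2$ that vanishes on $\{1,\dots,r\}$. Give it a sure edge to the output $(s,x)$ whenever
\[
\sum_{j}x_jY_j^{\alpha'}(s)=\Phi(s).
\]
Let $W$ be the number of nodes and edges built so far, and give each of the $p$ entries $W$ leaves. The network is acyclic, $m=O(n)$, and $n=2^{\ell'+O(h\log h)}$. Take one product of type $\gamma(\alpha)$ for each $\alpha$, with unit cost and profit, and let $B=1$. Then $q=n^{\nu-o(1)}$ and $qn=2^{\ell+o(\ell)}$.

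Under $\gamma(\alpha)$, all $p$ networks behave correctly with probability at least $1-1/n$. In that case, the candidate $(\alpha',\Phi)$ activates the leaves of network $s$ exactly when $\Phi_{\alpha,\alpha'}(s)=\Phi(s)$. If the two polynomials are equal, its spread is at least $pW-1$. Otherwise they agree in at most $2r-2$ points, and its spread is at most $2rW$. Any other seed has spread at most $2W$.

For large $h$ we have $2rW<\beta(pW-1)$. So if the formula is satisfiable, every $\beta$-approximate solution consists of a product $\alpha$ and a candidate $(\alpha',\Phi)$ with $\Phi=\Phi_{\alpha,\alpha'}$. Then $(\alpha,\alpha')$ is a satisfying assignment, which can be checked directly. An algorithm as in (a) would therefore decide satisfiability in time
\[
(n+q)^{1+o(1)}+O\bigl((qn)^{1-\eta}\bigr)\le2^{(1-\eta'')\ell}
\]
for large $\ell$, where $\eta''>0$ depends only on $\eta$ and $\nu$. This contradicts SETH.

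For (b), take $\nu=(d-1)/3$. Preprocess the network, query all $q$ types, and check each answer. The query for the first part of a satisfying assignment reveals a satisfying assignment with bounded error. Preprocessing and queries take time $qn^{1-\eta+o(1)}$, which gives the same contradiction. \qed

\section{The Single-Product Algorithm}
\label{app:single}
A \emph{reverse reachable} (RR) set consists of the nodes with a live path to a uniformly random node. It meets a set $S$ with probability $\sigma(S)/n$ \cite{Borgs}. The random reserved seeds below, and the bound on the search cost, are due to Z.~Zhang \cite{ZhangZ}. Halving a guess of the optimum follows \cite{Tang15}. We include the argument because we need the value $y$ and both models.

\proofof{Lemma \ref{lem:solve}}
Assume $\eps\le1/20$. Write $N=m+n$, $F=F_\gamma(k)\ge k$, $L=\ln(n/\phi)$ and $r=\lfloor\eps k\rfloor$. Give node $v$ the mass $c(v)=1+\deg^-(v)$. In both models, expanding $v$ in a reverse search takes time $O(c(v))$.

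For $x=n,n/2,n/4,\dots$, as long as $x>1/4$, run the following round with fresh randomness.
\begin{enumerate}
\item Reserve $r$ nodes, drawn independently with probabilities $c(v)/N$.
\item Generate $\lceil C'nkL/(\eps^2x)\rceil$ RR sets, where $C'$ is a large constant. Stop a search as soon as it meets a reserved node.
\item Add $k-r$ nodes greedily to the reserved ones, so as to cover the RR sets. Call the result $S$.
\item Let $\hat y$ be $n$ times the covered fraction. If $\hat y\ge x$, return $S$ and $y=\max\{1,(1-4\eps)\hat y\}$.
\end{enumerate}
If no round returns, output any one node and $y=1$.

Define the empirical spread $\hat\sigma$ using the complete RR sets. The stopped searches determine it on every set that contains the reserved nodes. By Chernoff's bound and a union bound, the following holds with probability at least $1-\phi/n$: in every round, all sets of at most $k$ nodes satisfy $|\hat\sigma-\sigma|\le\eps\max\{x,F\}$. Assume this event.

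A round with $x\ge2F$ does not return. If $x<2F$, the usual greedy bound gives
\[
\hat y\ge\bigl(1-e^{-(k-r)/k}\bigr)(1-2\eps)F\ge(1-1/e-\eps)(1-2\eps)F\ge F/2 .
\]
So the algorithm returns in a round with $F/4<x<2F$. Then $(1-4\eps)\hat y\le\hat y-2\eps F\le\sigma_\gamma(S)$, and $y\ge(1-1/e-O(\eps))F$. After rescaling $\eps$, the pair is certified.

For the time, let $v_1,v_2,\dots$ be the order of a complete search. Put $a_i=\sum_{j\le i}c(v_j)$, and let $a$ be the total mass of the RR set. Node $v_i$ is expanded only if none of $v_1,\dots,v_i$ is reserved. So the expected mass expanded is at most
\[
\sum_ic(v_i)\Bigl(1-\frac{a_i}N\Bigr)^{r}\le\int_0^{a}\Bigl(1-\frac sN\Bigr)^{r}ds
=\frac N{r+1}\Bigl[1-\Bigl(1-\frac aN\Bigr)^{r+1}\Bigr].
\]
The bracket is the probability that $r+1$ random draws meet the RR set. Since $\eps k\le r+1\le k$, its expectation is at most $F/n$, and a search takes expected time $O(NF/(\eps kn))$. Greedy coverage takes time linear in $n$ and the total size of the stored sets. Hence a round takes expected time $\tO(N)+O(NLF/(\eps^3x))$.

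The rounds with $x>F/4$ cost $\tO(NL/\eps^3)$ in total. The later rounds cost $O(n)$ times as much, and they are reached with probability at most $1/n$. \qed

\end{document}
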